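# The prewhitening cascade

Claude

*Autonomous unpublished manuscript*

## A sharp significance threshold and asymptotic optimality for sparsely sampled random multiperiodic signals

**Abstract**

*Context.* Frequency lists of pulsating stars are built by repeatedly subtracting the sinusoid of highest spectral significance. The statistics of one peak are well understood for non-equidistant data. The propagation of errors through many subtractions is not.

*Aims.* I determine, in an asymptotic model, how far such a list can be trusted and whether another method could go further.

*Methods.* The model has $s$ sinusoids with independent uniform frequencies and phases, in a band of $N\to\infty$ resolution elements, with $N^\beta\le s\le N^{1-\beta}$. They are observed in Gaussian white noise at a number of times of order $s\ln(N/s)$. The amplitudes have bounded dynamic range. Their predicted significance decreases with rank until it crosses $\log(N/s)$, and then stays below that value. The sampling obeys explicit conditions on its spacing and spectral window, which allow strong daily aliases. Frequencies with degenerate phase coverage are excluded from the search.

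*Results.* In this model the critical spectral significance is $\log(N/s)$. With a threshold just above it, plain prewhitening recovers almost all modes up to the crossing, and the fraction of false entries tends to zero. No refitting or treatment of aliases is needed. With a threshold lower by any fixed factor, a positive fraction of the list is false. No method can locate a positive fraction of the modes beyond the crossing with a list of comparable length.

**Key words.** methods: data analysis – methods: statistical

## 1. Overview

Section 2 recalls the prewhitening cascade, Section 3 reviews what is known about it, and Section 4 describes the obstacles to a theory of the whole sequence. The model and the main result (Theorem 1) are given in Section 5, together with a matching limit for all methods (Theorem 2). Both are proved in Section 6.

Readers mainly interested in the meaning of the assumptions may go from Section 5 to the examples in Section 7 and the limitations in Section 8. Two technical arguments are deferred to the appendices. Throughout, $\log$ is the decadic and $\ln$ the natural logarithm.

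## 2. Introduction

An asteroseismic model is fitted to a list of frequencies, and that list usually comes from the following loop:

1. find the frequency at which a sinusoid best fits the current residuals;
2. stop if its significance is below a threshold;
3. otherwise record the sinusoid, subtract it, and repeat.

Reegen (2007) based this *prewhitening cascade* on the *spectral significance*, which accounts for the sampling, the Fourier phase and the zero-mean correction. A distinctive feature is its normalization. A peak is compared with the variance of the entire current residual, so that all modes not yet subtracted count as noise.

His analysis concerns a single step. In his conclusions he leaves open how repeated testing and the errors of earlier steps affect later ones. He also points out that interfering aliases can defeat a step-by-step search. These questions determine whether the final list describes the star.

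## 3. Statistical aspects

The distribution of a single periodogram value goes back to Lomb (1976) and Scargle (1982). Zechmeister & Kürster (2009) identified the spectral significance with the least-squares periodogram for a sinusoid plus a constant. Baluev (2008, 2013) estimated False-Alarm Probabilities for the highest peak and for a fixed number of simultaneous frequencies. Long cascades have mainly been studied by simulation. Koen (2010) found that prewhitening alters significance levels, and Balona (2014) showed that imperfect subtractions can produce many fictitious frequencies.

In signal processing the cascade is called *matching pursuit* (Mallat & Zhang 1993). Most recovery theorems concern its orthogonal variant, which refits all coefficients after each step. With $K$ data points, guarantees based on the largest sidelobe stop at about $\sqrt K$ components (Tropp 2004). For amplitudes of bounded dynamic range, so does the average-case bound of Schnass (2018). Restricted isometry arguments reach further, but allow a multiple of $s$ steps and give no sharp threshold (Zhang 2011). For randomly sampled sinusoids on a frequency grid and $K$ of order $s\ln N$, Kunis & Rauhut (2008) proved that the first step is correct.

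More is known if the sinusoids are replaced by independent Gaussian vectors (Tropp & Gilbert 2007; Fletcher & Rangan 2012). The ratio of a component's power to the noise plus all weaker components then governs a one-pass detector with a known ranking (Fletcher, Rangan & Goyal 2012). It also governs the successive decoder of Joseph & Barron (2014). Limits for arbitrary estimators in the Gaussian setting were obtained by Reeves, Xu & Zadik (2019) and, for several amplitude levels, by Luneau, Barbier & Macris (2020).

These Gaussian results suggest the location of the threshold found below. Their proofs use independence between the candidate vectors, which sinusoids on a fixed time base lack. The main contribution of this paper is to prove that the unmodified cascade reaches that threshold, with continuous frequencies and strong aliases.

## 4. Problems

Three difficulties arise.

1. Modes of similar amplitude are subtracted in an order chosen by the data. The statistics of a fixed residual therefore do not apply to the actual one.
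2. Subtracting a false frequency inserts a sinusoid, with all its aliases, into the data. This may lift other false peaks above the threshold and start an avalanche.
3. The cascade never revises a decision. A simultaneous fit or a Bayesian analysis might find modes that it misses.

Within the model of Section 5, the goals are

- to show that the first two effects spoil only a vanishing fraction of the list above a critical significance,
- to find that significance, including its leading constant, and
- to show that no other method finds substantially more modes.

## 5. The critical significance for non-equidistant sampling

Sparse sampling spreads most of the power of each mode over the whole band. The modes still present thus form a noise floor, which sinks as they are subtracted. Among $N$ resolution elements, roughly $N\,10^{-\mathrm{sig}}$ peaks of this floor exceed a given significance. They begin to outnumber the true modes at $\mathrm{sig}=\log(N/s)$, the value familiar from false discovery control in orthogonal problems (Abramovich et al. 2006). This section turns that picture into precise statements.

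### 5.1. The signal

The times are $t_1,\dots,t_K\in[0,T]$, the band of angular frequencies is $[0,\Omega]$, and
$$N:=\frac{\Omega T}{2\pi},\qquad L:=\ln\frac Ns .$$
The measurement at $t_k$ is $\sum_{i=1}^sA_i\cos(\omega_it_k-\theta_i)$ plus Gaussian white noise of variance $\sigma^2$. The $\omega_i$ are uniform on $[0,\Omega]$ and the $\theta_i$ are uniform on $[0,2\pi)$. All of them and the noise are independent. Multiplying the data by $\sqrt{2/K}$ gives the vector
$$y=\sum_{i=1}^sA_ie_i+\xi,\qquad e_i:=e(\omega_i,\theta_i),\qquad e(\omega,\theta):=\sqrt{\tfrac2K}\,\big(\cos(\omega t_k-\theta)\big)_{k\le K},\tag{1}$$
where $\xi$ has variance $2\sigma^2/K$ per coordinate. All limits refer to $N\to\infty$.

**(A1)** For a fixed $\beta>0$, $N^\beta\le s\le N^{1-\beta}$. Moreover $4\sigma^2L/K\to\lambda_0$ and $2sL/K\to\lambda_1$, with $\lambda_0,\lambda_1\in(0,\infty)$. The amplitudes are $A_i=a(i/s)$ for a fixed continuous, positive, non-increasing function $a$ on $[0,1]$.

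Define
$$R(x):=\lambda_0+\lambda_1\int_x^1a(x')^2\,dx',\qquad Z(x):=\frac{a(x)^2}{R(x)}.\tag{2}$$
Had the stronger modes been removed perfectly, Reegen's formula would assign to mode $i$ the significance
$$\frac{KA_i^2\log\mathrm e}{4\big(\sigma^2+\frac12\sum_{j\ge i}A_j^2\big)}=\big(Z(i/s)+o(1)\big)\log\frac Ns .$$

**(A2)** There is $x_*\in(0,1)$ such that $Z$ is strictly decreasing on $[0,x_*]$, $Z(x_*)=1$, and $Z<1$ on $(x_*,1]$.

It follows that $a$ and the excess $D:=a^2-R=(Z-1)R$ are strictly decreasing on $[0,x_*]$. Also $D(x_*)=0$, and $D<0$ beyond $x_*$.

### 5.2. The sampling

The times are deterministic. Put
$$W(\omega):=\frac1K\sum_k\mathrm e^{\mathrm i\omega t_k},\qquad M_{kl}:=\frac{\sin\Omega(t_k-t_l)}{\Omega(t_k-t_l)},\qquad\rho_k:=\sum_{l\ne k}|M_{kl}| .$$

**(S1)** *Few measurements are redundant:* $\max_k\rho_k=O(1)$ and $K^{-1}\sum_k\rho_k\to0$.

**(S2)** *The window is an alias pattern plus a floor:* on $[-2\Omega,2\Omega]$ one has $W=W_{\rm a}+W_{\rm f}$, where
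$$\sum_{n\in\mathbb Z}\ \sup_{|\omega T-n|\le1}|W_{\rm a}(\omega)|\le N^{o(1)},$$
$$|W_{\rm f}|\le\frac{\ln N}{\sqrt K},\qquad|W_{\rm f}'|\le\frac{T\ln N}{\sqrt K},\qquad\frac1\Omega\int_{-2\Omega}^{2\Omega}|W_{\rm f}|^4\,d\omega=O(K^{-2}).$$

**(S3)** *No alias is perfect:* for every $\gamma>0$, $|W|$ stays bounded away from $1$ on $[\gamma/T,\,2\Omega-\gamma/T]$.

### 5.3. The cascade

Let $P$ be the zero-mean correction, and fix $C_0>1$. Call $\omega\in[0,\Omega]$ *admissible* if $\|Pe(\omega,\theta)\|^2\ge1/C_0$ for all $\theta$. Equivalently, Reegen's Sock Function is at most $C_0$ for all phases. This excludes at most $N^{o(1)}$ resolution elements (Section 6.1).

Start with $r_0=y$. At step $j$, let $h_j$ maximize $\langle h,r_{j-1}\rangle$ over all $h=Pe(\omega,\theta)/\|Pe(\omega,\theta)\|$ with $\omega$ admissible, and set
$$c_j=\langle h_j,r_{j-1}\rangle,\qquad r_j=r_{j-1}-c_jh_j,\qquad\mathrm{sig}_j=\frac{K\log\mathrm e}{2}\,\frac{c_j^2}{\|Pr_{j-1}\|^2}.\tag{3}$$
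Then $\mathrm{sig}_j$ is the highest spectral significance of $Pr_{j-1}$, and $c_jh_j$ is the corresponding zero-mean least-squares sinusoid. The *list at threshold $z$* consists of the sinusoids found before the first step with $\mathrm{sig}_j<z\log(N/s)$.

### 5.4. Main result

Pair as many list entries as possible, one to one, with true frequencies at distance at most $2\pi/T$. The remaining entries are called *false*.

**Theorem 1.** *Assume (A1), (A2) and (S1)–(S3), and fix $z>0$. The following statements hold with probability tending to $1$.*

*(a) Let $1<z<Z(0)$, and define $x_z<x_*$ by $Z(x_z)=z$. The list has $x_zs+o(s)$ entries. All but $o(s)$ of them correspond one to one to modes $i\le x_zs$, with frequency errors $o(1/T)$ and amplitude and phase errors $o(1)$.*

*(b) Let $z<1$. Either the cascade never stops, or at least a fraction $c$ of its entries are false. Here $c>0$ depends only on $z$, $a$, $\lambda_0$ and $\lambda_1$.*

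**Theorem 2.** *Assume (A1), (A2), (S1) and (S2), and let $\Lambda=N^{o(1)}$. Consider any method that returns at most $\Lambda s$ frequencies. It may be randomized and may know $\sigma$ and all $A_i$. The expected number of modes $i>x_*s$ lying within $\Lambda/T$ of a returned frequency is $o(s)$.*

If $z$ decreases to $1$ slowly enough with $N$, the cascade therefore finds $x_*s+o(s)$ modes with a vanishing fraction of false entries. No method with a list of comparable length improves on this by more than $o(s)$. To set the threshold, $s$ need only be known within a factor $N^{o(1)}$.

## 6. Propagation of errors

The proof first bounds the interference between fitted sinusoids and modes (6.1). An entropy count then proves Theorem 2 and shows that sufficiently weak modes are nearly Gaussian in aggregate (6.2). This limits the variance that false fits can remove (6.3). An avalanche would have to remove more (6.4).

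Estimates of random quantities are understood to hold with probability tending to $1$, uniformly over the sets and lists appearing in them. The constants $C$ depend only on $C_0$ and on the quantities fixed in the assumptions. Write
$$X_I:=\sum_{i\in I}A_ie_i,\qquad w(x):=\xi+\sum_{i>xs}A_ie_i,\qquad\Gamma(u,w):=2\langle u,w\rangle-\|u\|^2 .$$
Thus $w(x)$ is the ideal residual, and $\Gamma(u,w)=\|w\|^2-\|w-u\|^2$ is the gain from subtracting $u$.

### 6.1. Aliases and cross-talk

Divide the band into $O(N)$ *cells* of width $1/T$, and let $q_i$ be the cell of $\omega_i$. Put $\kappa:=L^{-2}$ and
$$\alpha(q,q'):=\sup\{|W_{\rm a}(\pm\nu\pm\nu')|:\nu\in q,\ \nu'\in q'\}.$$
By (S2), $\sum_{q'}\alpha(q,q')\le N^{o(1)}$. Call two cells *linked* if $\alpha>\kappa$. Each cell is linked to itself and to at most $N^{o(1)}$ others. A frequency *touches* mode $i$ if its cell is linked to $q_i$.

A cell is *irregular* if it contains a $\nu$ with $|W_{\rm a}(\nu)|>\kappa$ or $|W_{\rm a}(2\nu)|>\kappa$. There are at most $N^{o(1)}$ such cells, including the cell of $0$. Elsewhere $\|e\|=1+o(1)$ and $\|e-Pe\|=o(1)$, so all frequencies there are admissible.

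Mode $i$ is *good* if no cell linked to $q_i$ is irregular or linked to the cell of another mode. Hence **each frequency touches at most one good mode**. A mode fails to be good with probability at most $sN^{-1+o(1)}\to0$. There are thus $o(s)$ bad modes. Since goodness does not depend on the phases, the sum of the bad modes in any fixed index range has squared norm $o(s)$.

Direct computation and (S1) give
$$\mathbb E\,e_ie_i^{\mathsf T}=M/K,\qquad\|M\|=O(1),\qquad e^{\mathsf T}Me\le\|e\|^2+o(1)\tag{4}$$
for all $e=e(\omega,\theta)$. A sum of modes and noise therefore has variance $O(1/L)$ along any independent unit vector. By Markov's inequality, for fixed $x$,
$$\sum_i|\langle Pe_i,y\rangle-A_i|=o(s),\qquad\sum_i|\langle e_i,\xi\rangle|=o(s),\qquad\|w(x)-Pw(x)\|^2=o(s).\tag{5}$$

A sum $S$ of independent variables in $[0,1]$ satisfies $\mathbb E\,\mathrm e^S\le\mathrm e^{2\mathbb ES}$, whence
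$$\mathbb P(S>2\mathbb ES+u)\le\mathrm e^{-u}.\tag{6}$$
Applying this to the variables $\kappa^{-1}\alpha(q,q_i)\mathbf 1\{\alpha(q,q_i)\le\kappa\}$, with $u=2\ln N$, yields
$$\max_q\sum_{i:\ \alpha(q,q_i)\le\kappa}\alpha(q,q_i)=o(1).\tag{7}$$

A *term* is a vector $c\,e(\nu,\theta)+c'K^{-1/2}(1,\dots,1)$ with $\nu\in[0,\Omega]$. Its *size* is $|c|+|c'|$. It is *free* if $\nu$ touches no mode. Each $c_jh_j$ is a term of size at most $Cc_j$.

The next lemma holds for all lists simultaneously, and so covers the order chosen by the data. Only free terms contribute to its leading part.

**Lemma 1.** *Fix $B$ and $C_1$. Let $u_1,\dots,u_n$ be terms of total size at most $C_1s$, and let $f$ be the total size of the free ones. Let $n_1,\dots,n_B\le n$ satisfy $\|\sum_{j\le n_b}u_j\|^2\le C_1s$. Then, for every set $I$ of good modes,*
$$\sum_{i\in I}\max_{b\le B}\Big|\sum_{\substack{j\le n_b\\u_j\text{ does not touch }i}}\langle u_j,e_i\rangle\Big|\le Cf\Big(\frac{|I|}s\Big)^{1/4}+o(s).\tag{8}$$
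*The constant $C$ does not depend on $B$ or $C_1$.*

The proof is in Appendix A. As a first consequence, all disjoint sets $I,I'$ of good modes satisfy
$$\|X_I\|^2=\sum_{i\in I}A_i^2+o(s),\qquad\langle X_I,X_{I'}\rangle=o(s).\tag{9}$$
Indeed, the lemma with $f=0$ gives the first relation whenever $\|X_I\|^2\le3a(0)^2s$. A minimal set with $\|X_I\|^2>2a(0)^2s$ would meet this condition and contradict the relation, so no such set exists. The second relation follows by polarization. Together with (5), this gives for fixed $x$
$$\langle X_I,w(x)\rangle=\sum_{i\in I,\ i>xs}A_i^2+o(s),\qquad\|w(x)\|^2=\frac{sR(x)}{\lambda_1}+o(s).\tag{10}$$

### 6.2. The information carried by weak modes

A mode too weak to be located still raises the spectrum at its own frequency, and so conveys some information. For the modes beyond $x_*$, these contributions already exhaust what the data can carry.

The argument uses the transportation inequality of Talagrand (1996). If the law of $Y$ has Kullback–Leibler divergence $\mathcal D$ from the law of $G\sim\mathcal N(0,vI)$, then $Y$ and $G$ can be coupled with $\mathbb E\|Y-G\|^2\le2v\mathcal D$. That an exhausted capacity forces a nearly Gaussian output is a known principle in coding theory (Shamai & Verdú 1997; Polyanskiy & Verdú 2014).

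**Lemma 2.** *Fix $x\in[0,x_*]$. Let $\zeta$ be independent Gaussian white noise of variance $D(x)/2L$. Then $w(x)+\zeta$ can be coupled with Gaussian white noise $G$ of variance $a(x)^2/2L$ so that $\mathbb E\|w(x)+\zeta-G\|^2=o(s)$.*

*Proof of Lemma 2 and Theorem 2.* For $i>xs$ put
$$Y_i:=\xi+\zeta+\sum_{j\ge i}A_je_j,\qquad v_i:=\frac{\mathbb E\|Y_i\|^2}K,\qquad S_i:=\frac{A_i^2}{2v_i}.$$
Uniformly in $i$, $2Lv_i=R(i/s)+D(x)+o(1)$. Since $D(i/s)\le D(x)$, it follows that $S_i\le L+o(L)$.

Let $\mathcal I_i$ be the mutual information between $(\omega_i,\theta_i)$ and $Y_i$. It is the difference of the differential entropies of $Y_i$ and $Y_{i+1}$, and $Y_{s+1}$ is Gaussian. By telescoping, the divergence of $w(x)+\zeta$ from Gaussian white noise of the same mean square satisfies
$$0\le\mathcal D=\sum_{i>xs}\Big(\frac K2\ln\frac{v_i}{v_{i+1}}-\mathcal I_i\Big)\le\sum_{i>xs}(S_i-\mathcal I_i)+o(sL).\tag{11}$$

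To bound $\mathcal I_i$ from below, compare two laws for a test pair $(\omega,\theta)$ and $Y_i$. Under the joint law the pair is $(\omega_i,\theta_i)$. Under the product law it is an independent copy. Fix $\varepsilon\in(0,1)$ and let
$$\mathcal E:=\{\langle e(\omega,\theta),Y_i\rangle\ge(1-\varepsilon)A_i\}.$$
Under the joint law, $\mathcal E$ has probability $1-o(1)$ by (4).

Under the product law, $\omega$ touches a mode or lies in an irregular cell with probability at most $\mathrm e^{-L+o(L)}$. For fixed $(\omega,\theta)$ in a regular cell, the variables
$$A_j\langle e(\omega,\theta),e_j\rangle\,\mathbf 1\{\omega\text{ does not touch }j\}$$
are independent, symmetric and $O(L^{-2})$. By (4), their variances are at most $(1+o(1))A_j^2/K$. The exponential Markov inequality with parameter $(1-\varepsilon)A_i/v_i=O(L)$ therefore bounds the product probability of $\mathcal E$ by $\exp[-(1-\varepsilon)^2S_i+o(L)]$.

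Now take a method as in Theorem 2. Its list is a function of $Y_i$, the stronger modes and its own randomization when $x=x_*$, because then $\zeta=0$. For other $x$, take the empty list. Adjoining those independent variables to $Y_i$ leaves $\mathcal I_i$ unchanged.

Let $\mathcal L$ be the event that $\omega$ lies within $\Lambda/T$ of the list, and let $\pi_i$ be its joint probability. Its product probability is at most $\mathrm e^{-L+o(L)}$. The data-processing inequality for the partition into $\mathcal L$, $\mathcal E\setminus\mathcal L$ and the rest gives
$$\mathcal I_i\ge\pi_iL+(1-\pi_i)(1-\varepsilon)^2S_i-o(L).$$
Insert this into (11) and let $\varepsilon\to0$:
$$\mathcal D+\sum_{i>xs}\pi_i(L-S_i)\le o(sL).\tag{12}$$

For the empty list, $\mathcal D=o(sL)$, and Talagrand's inequality proves Lemma 2. Adjusting the Gaussian variance by $o(1/L)$ costs only $o(s)$.

For $x=x_*$, one has $L-S_i=(1-Z(i/s)+o(1))L$. On each interval $[x_*+\varepsilon,1]$ the function $1-Z$ has a positive minimum. Hence (12) gives $\sum_i\pi_i=o(s)$, which is Theorem 2. ∎

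### 6.3. The variance that false fits can remove

Lemma 2 alone would bound the gain per arbitrary frequency by $a(x)^2$. That is also the gain of a correct step, so it leaves no margin. The margin comes from applying the lemma at two amplitude levels at once.

**Lemma 3.** *Fix $C_1$ and $0\le x_1<x_2\le x_*$. Put $a_1=a(x_1)$, $a_2=a(x_2)$ and*
$$\mu:=\frac{D(x_1)-D(x_2)}{a_2^2+D(x_1)-D(x_2)}\in(0,1).$$
*Choose any $m\le C_1s$ frequencies as seeds. Let $u$ and $u'$ each be a sum of at most $C_1s$ terms, of total size at most $C_1s$. Suppose the cell of every term is linked to the cell of a seed or of a mode $i\le x_1s$. Then*
$$\Gamma(u,w(x_1))+\mu\,\Gamma(u',w(x_2))\le a_1^2m+o(s).\tag{13}$$

*Proof.* Condition on the modes $i\le x_1s$, which are independent of $w(x_1)$ and $w(x_2)$.

*Counting subspaces.* The seed cells can be chosen in at most $(CN/m)^m\le\mathrm e^{mL+O(s)}$ ways. The terms then occupy at most $2C_1s$ out of $sN^{o(1)}$ cells, which leaves $\mathrm e^{o(sL)}$ choices.

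For each choice, let $V$ be spanned by the constant vector and the sampled functions $t^l\cos\nu_qt$ and $t^l\sin\nu_qt$. Here $\nu_q$ runs over the left ends of the occupied cells, and $0\le l<l_0:=\lceil L/\sqrt{\ln L}\rceil$. Then $\dim V=o(sL)$. By Taylor's formula, $u$ and $u'$ lie within $O(s/l_0!)=o(1)$ of $V$.

With $\Pi_V$ the orthogonal projection onto $V$, define
$$\Psi(y_1,y_2):=\max_{m,V}\big(\|\Pi_Vy_1\|^2+\|\Pi_Vy_2\|^2-a_1^2m\big).$$
This function is convex and non-negative. Since $\Gamma(u,w)\le\|\Pi_Vw\|^2$ for $u\in V$, it suffices to show that $\mathbb E\,\Psi(w(x_1),\sqrt\mu\,w(x_2))=o(s)$.

*The Gaussian case.* Let $G,G'$ be independent Gaussian white noises of variance at most $a_1^2/2L$. For $0<\gamma<1$, the $\chi^2$ moment generating function gives
$$\mathbb E\exp\frac{\gamma L\,\Psi(G,G')}{a_1^2}\le\sum_{m\le C_1s}\mathrm e^{(1-\gamma)mL+o(sL)}(1-\gamma)^{-\max\dim V}.$$
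Jensen's inequality, followed by $\gamma\to1$, yields $\mathbb E\,\Psi(G,G')=o(s)$.

*Reduction to the Gaussian case.* Take independent Gaussian white noises $\zeta$ and $\zeta'$, of variances $D(x_2)/2L$ and $(D(x_1)-D(x_2))/2L$. Put
$$Y:=w(x_1)+\zeta+\zeta',\qquad Y':=\mu^{-1/2}\big[\mu\,(w(x_2)+\zeta)-(1-\mu)\,\zeta'\big].$$
Given the modes and $\xi$, their means are $w(x_1)$ and $\sqrt\mu\,w(x_2)$. By convexity it remains to bound $\mathbb E\,\Psi(Y,Y')$.

Use Lemma 2 to replace $w(x_2)+\zeta$, in both vectors, by Gaussian white noise $G_2$ of variance $a_2^2/2L$. The coupling can be taken independent of $\zeta'$ and of $w(x_1)-w(x_2)$. It moves the pair by $o(s)$ in mean square.

By the choice of $\mu$, the Gaussian vectors $\mu G_2-(1-\mu)\zeta'$ and $G_2+\zeta'$ are uncorrelated, hence independent. The new $Y'$ is therefore Gaussian white noise of variance $a_2^2/2L$, independent of the new $Y$. By Lemma 2 at $x_1$ and the triangle inequality for couplings, the new $Y$ is within $o(s)$ in mean square of Gaussian white noise of variance $a_1^2/2L$.

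Thus $(Y,Y')$ can be coupled to an independent Gaussian pair with mean square error $o(s)$. Finally, $|\Psi(\mathbf y)-\Psi(\mathbf y')|\le\|\mathbf y-\mathbf y'\|(\|\mathbf y\|+\|\mathbf y'\|)$, and all mean squared norms are $O(s)$. The Cauchy–Schwarz inequality completes the proof. ∎

Since $\|u\|^2=4\Gamma(u/2,w)-2\Gamma(u,w)$, the case $u'=0$ also gives
$$\|u\|^2\le4a_1^2m-2\Gamma(u,w(x_1))+o(s).\tag{14}$$

### 6.4. Following the cascade

For the moment, run (3) without a stopping rule. Let $p(\ell)$ be the number of steps before the first one with $c_j<\ell$. For a good mode $i$, let $j(i)$ be the first step that touches it. Different good modes have different $j(i)$.

**Proposition 1.** *Assume (A1), (A2), (S1) and (S2). Fix $x\in(0,x_*)$ and put $p=p(a(x))$. There is a set $J$ of good modes, all touched in the first $p$ steps, which differs from $\{i\le xs\}$ by $o(s)$ elements and satisfies*
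$$p=|J|+o(s),\qquad\sum_{i\in J}\|c_{j(i)}h_{j(i)}-A_ie_i\|^2=o(s),\qquad\|r_p-w(x)\|^2=o(s).\tag{15}$$

*Proof.* Fix $\bar x<x_*$. Constants $d,\delta>0$ with $\bar x+d+\delta\le x_*$ will be chosen below. I show that the statement at $x_0$ implies the statement at any $x\le\bar x$ with $x_0<x\le x_0+d$. Nothing is assumed if $x_0=0$. Finitely many such steps prove the proposition.

Put $x_1=x+d$, $x_2=x_1+\delta$, $\ell=a(x)$, $p=p(\ell)$ and $v=\sum_{j\le p}c_jh_j$. Each step lowers $\|r\|^2$ by $c_j^2$, so
$$\sum_{j\le p}c_j^2=\|y\|^2-\|y-v\|^2=O(s).\tag{16}$$
As $c_j\ge a(1)>0$, the number and total size of these terms are $O(s)$. All partial sums have norm at most $2\|y\|$. The size conditions of Lemmas 1 and 3 are therefore met.

Let $J$ be the set of good modes $i\le x_1s$ touched in the first $p$ steps. Call a step *surplus* unless it is $j(i)$ for some $i\in J$. Let $m_0$ and $m_1$ count the free and the non-free surplus steps. Let $E_0$ and $E_1$ be the corresponding sums of $c_j^2$. Then $E_0\ge\ell^2m_0$, $E_1\ge\ell^2m_1$, and the free size in Lemma 1 is at most $CE_0$. Put
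$$u:=v-X_J,\qquad Q:=\Gamma(u,w(x_1)).$$

*Step 1: first contacts have nearly full amplitude.* Fix $\eta>0$ and levels $\ell_b=\ell+b\eta$, $b=1,\dots,B$, with $\ell_B\ge a(0)$. Suppose $i\in J$ and $c_{j(i)}<A_i$, and take the smallest $\ell_b>c_{j(i)}$. Then $p(\ell_b)<j(i)$. Hence the sum $v_b$ of the first $p(\ell_b)$ terms contains none that touches $i$.

The frequency $\omega_i$ is admissible, so the maximality of step $p(\ell_b)+1$ gives $\langle Pe_i,y-v_b\rangle\le\ell_b+o(1)$. Therefore
$$A_i-c_{j(i)}\le\eta+o(1)+|\langle Pe_i,y\rangle-A_i|+|\langle v_b,e_i\rangle| .$$
The statement at $x_0$ controls all but $2ds+o(s)$ members of $J$. Sum the last inequality over the others, use (5) and Lemma 1, and let $\eta\to0$. This yields
$$\sum_{i\in J}c_{j(i)}^2\ge\sum_{i\in J}A_i^2-Cd^{1/4}E_0-o(s).\tag{17}$$

*Step 2: surplus steps must produce a gain.* Let $U$ be the set of untouched good modes $i\le x_1s$. Then $|U|\le2ds+o(s)$, and $y-X_J$ equals $w(x_1)+X_U$ up to a vector of squared norm $o(s)$. By Lemma 1 and (9), $|\langle u,X_U\rangle|\le Cd^{1/4}E_0+o(s)$. Expanding (16) with (9) and (10) gives
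$$\sum_{j\le p}c_j^2=\sum_{i\in J}A_i^2+Q+2\langle u,X_U\rangle+o(s).\tag{18}$$
Subtracting (17),
$$Q\ge E_0+E_1-Cd^{1/4}E_0-o(s).\tag{19}$$

*Step 3: that gain is not available.* Split the good modes with $x_1s<i\le x_2s$ into the touched ones $J'$ and the untouched ones $U'$. Each member of $J'$ is touched by its own non-free surplus step, so $|J'|\le m_1$. With $u':=u-X_{J'}$,
$$Q=\|X_{J'}\|^2+\Gamma(u',w(x_2))+2\langle X_{J'},w(x_2)\rangle+2\langle u,X_{U'}\rangle+o(s).$$
By (9), (10) and Lemma 1,
$$Q\le a_1^2m_1+\Gamma(u',w(x_2))+C\delta^{1/4}E_0+o(s).$$
Lemma 3 applies to $u$ and $u'$, with the surplus frequencies as seeds. Multiplying the last inequality by $\mu$ and adding $Q$ gives
$$(1+\mu)Q\le a_1^2m_0+(1+\mu)a_1^2m_1+C\mu\delta^{1/4}E_0+o(s).$$
Here $a_1<\ell$, so $a_1^2m_0\le E_0$ and $a_1^2m_1\le(a_1/\ell)^2E_1$. Comparison with (19) yields
$$\big[\mu(1-C\delta^{1/4})-2Cd^{1/4}\big]E_0+\Big(1-\frac{a_1^2}{\ell^2}\Big)E_1\le o(s).\tag{20}$$

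Choose $\delta<x_*-\bar x$ with $C\delta^{1/4}\le\frac12$. Since $D$ is continuous and strictly decreasing, $\mu$ has a positive lower bound $\mu_0$ over $x_1\in[0,x_*-\delta]$. Then choose $d$ so small that $2Cd^{1/4}\le\mu_0/4$. Both coefficients in (20) are positive. Hence $E_0$, $E_1$, $m_0$ and $m_1$ are all $o(s)$, and $p=|J|+o(s)$.

*Step 4: identification.* By (19) and (13), $Q=o(s)$. By (14), $\|u\|^2=o(s)$. Equation (18) now gives $\sum_Jc_{j(i)}^2=\sum_JA_i^2+o(s)$. The surplus terms have total size $o(s)$, so Lemma 1 gives
$$\sum_{i\in J}\langle c_{j(i)}h_{j(i)},A_ie_i\rangle=\langle v,X_J\rangle+o(s)=\sum_{i\in J}A_i^2+o(s).$$
Expanding the squares proves the second relation in (15).

In particular, $\sum_J(c_{j(i)}-A_i)^2=o(s)$. As $c_{j(i)}\ge a(x)$, only $o(s)$ members of $J$ have index above $(x+\varepsilon)s$, for any fixed $\varepsilon>0$.

Conversely, the maximality of step $p+1$ shows that every untouched good mode satisfies
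$$A_i-a(x)\le o(1)+|\langle Pe_i,y\rangle-A_i|+|\langle v,e_i\rangle| .$$
The right-hand sides sum to $o(s)$. Thus only $o(s)$ modes $i\le(x-\varepsilon)s$ are untouched. Letting $\varepsilon\to0$ shows that $J$ differs from $\{i\le xs\}$ by $o(s)$ elements. The last relation in (15) follows from $r_p=y-X_J-u$ and (9). ∎

### 6.5. The stopping rule

By (3) and (A1),
$$\frac{\mathrm{sig}_j}{\log(N/s)}=(1+o(1))\,\frac{s\,c_j^2}{\lambda_1\|Pr_{j-1}\|^2}.\tag{21}$$
The norm $\|Pr_j\|$ does not increase with $j$. By (5), (10) and Proposition 1, its square is $sR(x)/\lambda_1+o(s)$ at $j=p(a(x))$. At $j=0$ it is $sR(0)/\lambda_1+o(s)$.

*Proof of Theorem 1(a).* Take a small $\varepsilon>0$. Partition $[0,x_z-\varepsilon]$ so finely that $a(x'')^2>zR(x')$ for all neighbouring points $x'<x''$. By (21), the first $p(a(x_z-\varepsilon))$ steps are all accepted. At step $p(a(x_z+\varepsilon))+1$, the ratio (21) is at most $Z(x_z+\varepsilon)+o(1)<z$, so the cascade has stopped by then.

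Let $\varepsilon\to0$. Proposition 1 gives the length of the list. It also pairs all but $o(s)$ entries with good modes $i\le x_zs$ such that $\|c_jh_j-A_ie_i\|=o(1)$.

Let $(\nu,\theta)$ be the frequency and phase of such an entry. Its cell is regular, so its amplitude is $A_i+o(1)$, and
$$\mathrm{Re}\big[\mathrm e^{-\mathrm i(\theta_i-\theta)}W(\omega_i-\nu)+\mathrm e^{-\mathrm i(\theta_i+\theta)}W(\omega_i+\nu)\big]=\langle e(\nu,\theta),e_i\rangle\to1 .$$
The set $\mathcal A=\{|W_{\rm a}|>\kappa\}$ is covered by $N^{o(1)}$ intervals of length $2/T$. Discard the $o(s)$ modes with $2\omega_i\in\mathcal A+\mathcal A$, and those within $1/T$ of an end of the band. For the others, at most one of $\omega_i\pm\nu$ lies in $\mathcal A$. One of the two window values is then $o(1)$, so the other has modulus tending to $1$. By (S3) this forces $|\omega_i-\nu|=o(1/T)$. Then $W(\omega_i-\nu)\to1$, and the phase error tends to zero as well. ∎

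*Proof of Theorem 1(b).* Choose $x''>x_*$ with $a(x'')^2>zR(x_*)$. Take a small $\varepsilon>0$, and put $x'=x_*-\varepsilon/2$ and $p=p(a(x'))$. As above, the first $p$ steps are accepted.

Let $v'$ be the sum of the next $m\le\varepsilon s$ terms. Their total size is $O(s)$, because $\sum c_j^2\le\|y\|^2$. Subtracting them lowers the residual norm, so $\Gamma(v',w(x'))\ge-o(s)$. With their frequencies as seeds, (14) gives $\|v'\|^2\le4a(0)^2\varepsilon s+o(s)$.

Let $I$ be the set of good modes with $x_*s<i\le x''s$. By maximality, (5), (10) and (15),
$$(1+o(1))\,c_{p+m+1}\sum_{i\in I}A_i\ \ge\ \langle PX_I,r_p-v'\rangle\ \ge\ \sum_{i\in I}A_i^2-2a(0)^2\sqrt\varepsilon\,s-o(s).$$
Hence $c_{p+m+1}\ge a(x'')-O(\sqrt\varepsilon)-o(1)$. For small $\varepsilon$, depending only on $z,a,\lambda_0,\lambda_1$, the ratio (21) still exceeds $z$.

The list therefore has at least $(x_*+\varepsilon/2)s-o(s)$ entries. Apply Theorem 2 to its first $2s$ entries. If the list has at most $2s$ entries, at most $x_*s+o(s)$ are correct. If it is longer, at most half are correct. ∎

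## 7. Examples

### 7.1. Single-site observations

Let the times be drawn independently and uniformly from $n\ge2$ consecutive nights, each lasting a fixed fraction $\tau\in(0,1]$ of a day. Suppose $\Omega\ge1\,\mathrm{rad\,d^{-1}}$ and that (A1) and (A2) hold. Appendix B shows that Theorems 1 and 2 then apply, with the probability taken over the times as well.

The $1\,\mathrm d^{-1}$ alias has asymptotic relative amplitude $\sin(\pi\tau)/(\pi\tau)$, which is $0.83$ for eight-hour nights. Nevertheless $\tau$ appears neither in the critical significance nor in $x_*$. To leading order, the daily gaps cost no modes.

### 7.2. Amplitude laws

Suppose that $a$ is differentiable, $\ln a$ is convex, and $Z(0)>1>Z(1)$. The convexity holds for exponentials, for power laws $(x+x_0)^{-\gamma}$ with $x_0,\gamma>0$, and for their positive combinations. Condition (A2) is then automatic.

To see this, suppose $Z(x)=z\ge1$. The function $a^2-zR$ vanishes at $x$ and is negative at $1$. Its derivative is $a^2[2(\ln a)'+z\lambda_1]$, and the bracket is non-decreasing. The bracket must therefore be negative at $x$. Thus $Z'<0$ wherever $Z\ge1$, which gives (A2).

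For instance, $a(x)=\mathrm e^{-2x}$, $\lambda_0=0.1$ and $\lambda_1=2$ give $x_*\approx0.43$. Measured against the variance of the original data, only the strongest $13\,\%$ of the modes exceed the critical significance. Measured against the observational noise alone, $58\,\%$ do. The attainable fraction is $43\,\%$, and prewhitening attains it.

## 8. Further topics

### 8.1. Finite datasets

The theorems are limits and give no rate of convergence. They do not calibrate a False-Alarm Probability for a particular light curve. They also concern the fraction of false entries, and do not assert that every entry is correct.

### 8.2. Signals outside the model

Condition (A1) implies $K/N\to0$ and $s/N\to0$. The band thus reaches far beyond the Nyquist Frequency of the mean sampling interval, and almost all modes are resolved. Nearly continuous space photometry with blended modes and a very large dynamic range, as simulated by Balona (2014), is a different regime.

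Equal amplitudes, combination frequencies, colored noise and cascades with intermediate refitting are not covered either.

## 9. Conclusions

Under the assumptions of Section 5, the following holds as $N\to\infty$.

1. Above the critical significance, errors do not accumulate to a positive fraction of the list. This includes errors caused by aliases, by imperfect subtraction, and by the data-dependent order of the steps (6.4).
2. The critical significance is $\log(N/s)$, with leading constant exactly $1$ (6.5).
3. Counting the unsubtracted modes as noise, as the spectral significance does, gives the true limit. The modes found are those whose predicted significance, computed in this way, exceeds the threshold (5.4).
4. Plain prewhitening is asymptotically optimal. No other method locates a positive fraction of additional modes with a list of comparable length (6.2).

## Appendix A: Proof of Lemma 1

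The proof uses Maurey's empirical method (Pisier 1981) at several scales. Related uses for Fourier matrices are found in Rudelson & Vershynin (2008) and Haviv & Regev (2017). The additional point here is that a frequency touching a mode is much cheaper to specify than a free one. In this appendix, $O(\cdot)$ may depend on $B$ and $C_1$, while $C$ does not.

### A.1. Reduction to the floor

Write each term as $K^{-1/2}\sum_lg_l(\mathrm e^{\mathrm i\nu_lt_k})_k$, using the three frequencies $\nu$, $-\nu$ and $0$. The sum of the $|g_l|$ is at most $\sqrt2$ times its size. Its inner product with $e_i$ is
$$\sqrt2\,\mathrm{Re}\Big[\mathrm e^{-\mathrm i\theta_i}\sum_lg_lW(\omega_i+\nu_l)\Big].$$
Let $\sum^{(b)}$ run over the exponentials of the first $n_b$ terms, and put
$$\Phi(\omega):=\max_b\Big|\sum\nolimits^{(b)}g_lW_{\rm f}(\omega+\nu_l)\Big|=O(\sqrt{sL}).$$

By (7), the $W_{\rm a}$ parts in (8) contribute $o(s)$. This includes frequency $0$, which touches no good mode. Adding the $W_{\rm f}$ parts of the touching pairs costs $O(sK^{-1/2}\ln N)=o(s)$, because each term touches at most one good mode. It therefore suffices to bound $\sum_{i\in I}\Phi(\omega_i)$.

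Let $\mathsf U$ be the uniform distribution on $[0,\Omega]$, and $\mathsf U_s$ the empirical distribution of the $\omega_i$. For $v_b=\sum_{j\le n_b}u_j$, the mean square of $\sum^{(b)}g_lW(\omega+\nu_l)$ under $\mathsf U$ is $v_b^{\mathsf T}Mv_b/K=O(1/L)$. The mean of $\sum|g_l||W_{\rm a}(\omega+\nu_l)|$ is at most $sN^{-1+o(1)}$. Hence
$$\mathsf U(\Phi>\chi)\le O\Big(\frac1{L\chi^2}\Big)+\frac{sN^{-1+o(1)}}{\chi}.\tag{A.1}$$

### A.2. A finite family of functions

Round each $\nu_l$ towards zero on a grid of mesh $1/(NT)$. This changes $\Phi$ uniformly by $o(1)$. Only levels $\chi$ bounded away from zero will be used, so (A.1) remains valid.

Let $\bar\nu_l$ be a further such rounding, to mesh $1/(T\ln^2N)$. Split $W_{\rm f}(\omega+\nu_l)$ into the coarse part $W_{\rm f}(\omega+\bar\nu_l)$ and a remainder, which is at most $K^{-1/2}/\ln N$. Multiply the remainders by $\ln N$ and divide their coefficients accordingly. After separating real and imaginary parts of the coefficients,
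$$\Phi=K^{-1/2}\max_b\Big|\sum\nolimits^{(b)}w_lF_l\Big|,\qquad w_l\ge0 .$$
The $F_l$ belong to a deterministic family of at most $N^C$ functions with $|F|\le\ln N$ and $\int|F|^4d\mathsf U\le C$. By Hoeffding's inequality, also $\int|F|^4d\mathsf U_s\le C$ for the whole family.

Group 1 consists of the coarse parts of all non-free terms and of frequency $0$. Group 2 contains everything else. Pad both groups with the zero function so that their total weights are positive integers:
$$\ell_1=O(s),\qquad\ell_2\le Cf+o(s).$$

### A.3. Random approximation

From group $r\in\{1,2\}$, draw $m_r$ indices independently with probabilities $w_l/\ell_r$, and give each the weight $\ell_r/m_r$. Define $\Phi'$ like $\Phi$, using only the drawn indices. Each partial sum is then estimated without bias.

Symmetrize the error and, conditionally on the draws, sort them by index. The maximum over $b$ is bounded by the maximal partial sum of a series with independent random signs. The inequalities of Doob and Khintchine give, at every $\omega$,
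$$\mathbb E|\Phi-\Phi'|^4\le\frac C{K^2}\sum_r\frac{\ell_r^4}{m_r^2}\sum_{l\text{ in group }r}\frac{w_l}{\ell_r}|F_l|^4 .$$
Consequently some realization satisfies
$$(\mathsf U+\mathsf U_s)(|\Phi-\Phi'|>\chi)\le C\sum_r\frac{\ell_r^4}{m_r^2K^2\chi^4}.\tag{A.2}$$

### A.4. Counting the approximations

Order the $n_b$ increasingly. A draw is specified by its function and by the first partial sum containing it, if any. For group 2 there are at most $\mathrm e^{Cm_2L}$ possibilities.

A function of group 1 is specified by a mode $i$ and one of $N^{o(1)}$ labels, whose meaning depends only on $\omega_i$. The order of the draws is irrelevant. For $m_1\ge s/L$, the number of possible multisets is thus at most $\mathrm e^{m_1H}$, for some deterministic $H$ with $1\le H=o(L)$.

Fix a specification, and condition on the frequencies of the at most $m_1$ modes it names. Then $\Phi'$ is a fixed function, and the other frequencies remain independent and uniform. Inequality (6) and a union bound give
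$$\mathsf U_s(\Phi'>2\chi)\le2\,\mathsf U(\Phi'>2\chi)+C\,\frac{m_1H+m_2L+L}s .$$
This holds simultaneously for all specifications, all $\ell_1,\ell_2=O(s)$, all $s/L\le m_1\le s$ and $m_2\le s$, and all dyadic $\chi\in[1/N,N]$. It also holds with group 1 absent. Combining it with (A.2),
$$\mathsf U_s(\Phi>3\chi)\le2\,\mathsf U(\Phi>\chi)+C\sum_r\frac{\ell_r^4}{m_r^2K^2\chi^4}+C\,\frac{m_1H+m_2L+L}s .$$

Recall that $K$ is of order $sL$, and choose
$$m_1=\Big\lceil\frac s{\sqrt{HL}}\Big\rceil,\qquad m_2=\Big\lceil\frac sL\Big(\frac{\ell_2}{s\chi}\Big)^{4/3}\Big\rceil .$$
The result, which is trivial if $\ell_2>s\chi$, is
$$\mathsf U_s(\Phi>3\chi)\le C\Big(\frac{\ell_2}{s\chi}\Big)^{4/3}+2\,\mathsf U(\Phi>\chi)+\frac{CL}s+O\Big(\frac H{L\chi^4}+\sqrt{\frac HL}\Big).\tag{A.3}$$
If all functions are placed in group 2 instead, (A.3) holds with $\ell_2=O(s)$ and without its last term.

### A.5. Integration

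One has
$$\frac1s\sum_{i\in I}\Phi(\omega_i)\le\int_0^{O(\sqrt{sL})}\min\Big\{\frac{|I|}s,\ \mathsf U_s(\Phi>\chi)\Big\}\,d\chi .$$
Fix $\varepsilon>0$ and use monotonicity between dyadic levels.

- The range $\chi\le\varepsilon$ contributes at most $\varepsilon$.
- On $[\varepsilon,1/\varepsilon]$, (A.1) and (A.3) give $\mathsf U_s(\Phi>\chi)\le C(f/(s\chi))^{4/3}+o(1)$. This range contributes at most $C(f/s)(|I|/s)^{1/4}+o(1)$.
- Above $1/\varepsilon$, (A.1) and the one-group version of (A.3) give a contribution $O(\varepsilon^{1/3})+o(1)$.

Letting $\varepsilon\to0$ proves (8). ∎

## Appendix B: The window of random nightly observations

Measure time in days, so that $T=n$ and the $t_k$ are uniform on $\bigcup_{j=0}^{n-1}[j,j+\tau]$.

*Condition (S1).* Given $t_k$, the sum $\rho_k$ consists of independent variables in $[0,1]$. Its mean is $O(K\ln N/N)$, which is at most $N^{-\beta/2}$ for large $N$. Markov's inequality gives $K^{-1}\sum\rho_k\to0$. The Chernoff bound $\mathbb P(\rho_k\ge c)\le(\mathrm eN^{-\beta/2}/c)^c$, with $c=4/\beta$, bounds the maximum.

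*Condition (S2).* Take $W_{\rm a}=\mathbb EW$, so that
$$|W_{\rm a}(\omega)|=\Big|\frac{\sin(n\omega/2)}{n\sin(\omega/2)}\Big|\,\Big|\frac{\sin(\tau\omega/2)}{\tau\omega/2}\Big| .\tag{B.1}$$
The cellwise suprema of the first factor sum to $O(\ln n)$ over each period. The second factor is $O(1/(1+|\omega|))$. The sum in (S2) is therefore $O(\ln^2N)$.

Both $W_{\rm f}$ and $W_{\rm f}'/T$ are averages of $K$ independent centred variables bounded by $2$, and both have Lipschitz constant at most $2T$. Hoeffding's inequality on a grid of mesh $1/(NT)$ gives the two uniform bounds. Also $\mathbb E|W_{\rm f}(\omega)|^4=O(K^{-2})$. By Markov's inequality, the integral bound holds with probability at least $1-\varepsilon$, with a constant depending on $\varepsilon$.

*Condition (S3).* The first factor in (B.1) is bounded away from $1$ on $[\gamma/n,\pi]$, and the second on $[\pi,\infty)$. Moreover $W_{\rm f}=o(1)$ uniformly.

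Thus (S1)–(S3) hold with probability at least $1-\varepsilon-o(1)$. The conclusions of Theorems 1 and 2 do not involve the constants in these conditions, so one may let $\varepsilon\to0$. ∎
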